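# A Short Proof for Quantized Zero Dynamics Attacks against Sampled-data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kimura and Ishii stated two main theorems on quantized attacks that drive the state of a plant to infinity while barely changing its sampled output. The plant is stable and single-input single-output, and its discretization has relative degree one and a zero $\lambda$ with $|\lambda|>1$. In this setting, we analyze both attacks through one scalar identity, by which the state diverges whenever the $z$-transform of a bounded output error is nonzero at $\lambda$. Their first theorem, on dynamic quantization, follows at full strength in a few lines, because the quantization error does not contribute to this value. Their second theorem is false as stated in the arXiv version, and we give a second-order counterexample. We prove it when $\lambda$ is real and positive or $|\lambda|\ge2$. After a sign change in the attack generator, we prove it with no added hypothesis.

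## I. Introduction

When control inputs travel over a network, an intruder may be able to alter them. Zero dynamics attacks use this access to excite an unstable zero of the plant, so that the state grows while the output stays near its nominal value [2], [3]. Digital control systems are particularly exposed, since sampling can create such zeros [4], [5].

Kimura and Ishii [1] asked whether these attacks survive when the injected signal must be quantized. Their first main theorem treats a zero dynamics attack passed through a dynamic quantizer of the type developed in [6], [7]. Its proof imports a divergence result for unquantized attacks and an error formula for the quantizer. It then forms a joint system from the quantizer and two copies of the plant, and shows that a reduced version of this system is stable. Their second main theorem treats an attack generator with a constant offset. We know of no proofs of these statements other than theirs.

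In this paper, we read both stealthiness and divergence from the output error alone. The results are as follows.

(i) We prove [1, Theorem 1] at full strength. The proof needs neither of the imported results, no joint system, and no stability analysis of the quantizer.

(ii) We show that [1, Theorem 2] is false as stated. It becomes true, with the same hypotheses and conclusions, when the offset is given a prescribed sequence of signs. We also prove it for the original generator if the plant has an unstable zero that is positive or has modulus at least 2. The constant 2 cannot be lowered.

Theorem numbers and statements of [1] refer to the arXiv version of March 2023. We have not compared them with the journal version.

The underlying principle is classical: the response of a stable plant to a bounded input has a transform that vanishes at every unstable zero. This constraint explains undershoot [8], [9] and is basic to $l_1$ optimal control [10]. In the security literature, the closest viewpoint is the input-output analysis of unquantized attacks by Naghnaeian, Hirzallah, and Voulgaris [5]. Our contribution is to use a violation of the constraint as the test for divergence under quantization.

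Section II gives the setting and the test, and Section III recalls the quantizer. The theorems are proved in Section IV. Section V contains the counterexample, and Section VI concludes.

**Notation**: Sequences are indexed by $k\ge0$. For a bounded sequence $f$ and $|\lambda|>1$, let $\hat f(\lambda):=\sum_{k\ge0}f[k]\lambda^{-k}$. A proper transfer function $G$ acts on arbitrary sequences by causal convolution. Its induced $l_\infty$ norm $\|G\|_{i\infty}$ is the $l_1$ norm of its impulse response. If this norm is finite and $f$ is bounded, multiplying absolutely convergent series gives $\widehat{Gf}(\lambda)=G(\lambda)\hat f(\lambda)$.

## II. Problem formulation

### A. Plant and quantizer

As in [1], consider the single-input single-output plant

$$\dot x(t)=A_cx(t)+B_c\big(v(t)+b(t)\big),\qquad y(t)=Cx(t),\tag{1}$$

where $x(t)\in\mathbb R^n$ and $A_c$ is Hurwitz. The feedforward input $v$ and the attack $b$ take values in $d\mathbb Z$, with $d>0$, and are held constant over sampling intervals of length $T$. The quantizer $q$ rounds to the nearest point of $d\mathbb Z$, with ties resolved downward, so that

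$$-d/2\le q(s)-s<d/2\qquad\text{for all }s\in\mathbb R.\tag{2}$$

Let $\tilde x$ and $\tilde y$ be the differences between the attacked and unattacked states and outputs. At the sampling times, they satisfy

$$\tilde x[k+1]=A\tilde x[k]+Bb[k],\qquad \tilde y[k]=C\tilde x[k],\qquad \tilde x[0]=0,\tag{3}$$

where $A:=e^{A_cT}$ and $B:=\int_0^Te^{A_c\tau}d\tau\,B_c$. Thus $\tilde y=Pb$, where $P(z):=C(zI-A)^{-1}B$. All eigenvalues of $A$ lie in the open unit disk.

The remaining hypotheses that we need are also those of [1]. Controllability, which is assumed there as well, will not be used.

**Assumption 1**: We have $CB\ne0$, and $P(\lambda)=0$ for some $\lambda\in\mathbb C$ with $|\lambda|>1$.

We fix one such $\lambda$. It may be a multiple zero, and other unstable zeros may be present.

### B. Stealthy and disruptive attacks

An attack is *$\epsilon$-stealthy* if $|\tilde y[k]|\le\epsilon$ for all $k$. Given nonnegative numbers $H_k$, it is *$\{H_k\}$-disruptive* if there are times $t_k$ with $\|\tilde x(t_k)\|_2\ge H_k$ for all $k$. The problem posed in [1] is to obtain both properties with $b[k]\in d\mathbb Z$.

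We call an attack simply *disruptive* if it is $\{H_k\}$-disruptive for every sequence $\{H_k\}$. Our test for this property uses the left zero direction

$$p:=C(\lambda I-A)^{-1}\neq0.$$

**Lemma 1**: Under Assumption 1, if $\tilde y$ is bounded and $\hat{\tilde y}(\lambda)\ne0$, then the attack is disruptive.

*Proof:* We have $pB=P(\lambda)=0$ and $pA=\lambda p-C$. Multiplying (3) by $p$ therefore eliminates the input:

$$p\tilde x[k+1]=\lambda\,p\tilde x[k]-\tilde y[k].$$

Since $\tilde x[0]=0$, it follows that

$$\lambda^{1-k}p\tilde x[k]=-\sum_{j<k}\tilde y[j]\lambda^{-j}\;\longrightarrow\;-\hat{\tilde y}(\lambda)\ne0.$$

Hence $\|\tilde x[k]\|_2\to\infty$, at least as fast as a positive multiple of $|\lambda|^k$. ∎

### C. Zero dynamics attacks

The real-valued zero dynamics attack $a$ used in [1], which goes back to [2], is generated by

$$\zeta[k+1]=A\zeta[k]+Ba[k],\qquad a[k]=-\frac{CA}{CB}\zeta[k],\qquad \zeta[0]=\zeta_0\in\ker C.\tag{4}$$

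This choice of $a$ makes $C\zeta[k]=0$ for all $k$. On the other hand, $C\zeta[k]=CA^k\zeta_0+(Pa)[k]$. Therefore

$$(Pa)[k]=-CA^k\zeta_0.\tag{5}$$

## III. Dynamic quantization

A *serial decomposition* is a factorization $P=P_sP_u$ in which $P_u$ is proper and $P_s$ is stable and minimum phase, with a realization $(A_s,B_s,C_s,0)$ such that $C_sB_s\ne0$. The associated dynamic quantizer [6], [7] converts $a$ into $b$ by

$$\xi[k+1]=A_s\xi[k]+B_s\big(b[k]-a[k]\big),\qquad b[k]=q\Big(a[k]-\frac{C_sA_s}{C_sB_s}\xi[k]\Big),\tag{6}$$

with $\xi[0]=0$.

Put $\eta:=C_s\xi$. Then $\eta[0]=0$, and $\eta[k+1]/(C_sB_s)$ equals $b[k]$ minus the argument of $q$ in (6). By (2) and (6), we obtain

$$\eta=P_s(b-a),\qquad \|\eta\|_\infty\le\tfrac12|C_sB_s|\,d.\tag{7}$$

## IV. Quantized attacks for plants with an unstable zero

### A. Attack via dynamic quantization

The following is the first main theorem of [1].

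**Theorem 1**: Under Assumption 1, let $P=P_sP_u$ be a serial decomposition, and let

$$\epsilon>\tfrac12\|P_u\|_{i\infty}|C_sB_s|\,d.\tag{8}$$

Then there are arbitrarily small nonzero $\zeta_0\in\ker C$ for which the attack generated by (4) and (6) is $\epsilon$-stealthy and disruptive.

*Proof:* Since $\tilde y=Pa+P_uP_s(b-a)$, equations (5) and (7) give

$$\tilde y[k]=-CA^k\zeta_0+(P_u\eta)[k].\tag{9}$$

The powers of $A$ are bounded. By (7) and (8), the attack is therefore $\epsilon$-stealthy for all sufficiently small $\zeta_0\in\ker C$.

As $P_s$ is minimum phase, $P_s(\lambda)\ne0$, and so $P_u(\lambda)=0$. Taking the transform of (9) at $\lambda$ removes the quantization error:

$$\hat{\tilde y}(\lambda)=-C(I-A/\lambda)^{-1}\zeta_0+P_u(\lambda)\hat\eta(\lambda)=-\lambda\,p\zeta_0.$$

Finally, $p$ does not vanish on all of $\ker C$, because $p\neq0$, $pB=0$, and $\mathbb R^n=\ker C\oplus\mathbb RB$. Choose a small $\zeta_0\in\ker C$ with $p\zeta_0\ne0$ and apply Lemma 1. ∎

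Static quantization is included. The choice $A_s=0$, $B_s=C_s=1$, $P_u(z)=zP(z)$ gives $b[k]=q(a[k])$ and $\|P_u\|_{i\infty}=\sum_k|CA^kB|$. Theorem 1 then becomes [1, Proposition 1].

### B. Attack via the $\epsilon$-stealthy approach

For $\epsilon,\Delta>0$, put $c:=\epsilon/|CB|+\Delta$. Given signs $\sigma_k\in\{1,-1\}$, consider the attack

$$b[k]=q\Big(-\frac{CA}{CB}\tilde x[k]+\sigma_k\Big(c-\frac d2\Big)\Big).\tag{10}$$

No measurement is needed, since the attacker can compute $\tilde x$ from (3).

The generator in [1] is (10) with $\sigma_k\equiv1$. Theorem 2 of [1] asserts that, for small $\Delta$, it is $(\epsilon+|CB|\Delta)$-stealthy and disruptive whenever $\epsilon\ge|CB|d$. Section V shows that disruptiveness can fail. Case (a) below repairs the statement for every plant, and case (b) concerns the original generator.

**Theorem 2**: Under Assumption 1, let $\epsilon\ge|CB|d$ and $\Delta>0$. For any signs, the attack (10) is $(\epsilon+|CB|\Delta)$-stealthy. It is disruptive in each of the following cases.

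(a) $\sigma_k=1$ when $\operatorname{Re}\lambda^{-k}\ge0$, and $\sigma_k=-1$ otherwise. For real $\lambda>1$, this is the original choice $\sigma_k\equiv1$.

(b) $\sigma_k\equiv1$, and either $|\lambda|\ge2$ or $\epsilon\ge|CB|d\,|\lambda|/(|\lambda|-1)$.

*Proof:* Let

$$r[k]:=\frac{\tilde y[k+1]}{CB}=b[k]+\frac{CA}{CB}\tilde x[k].$$

The rounding error in (10) is $r[k]-\sigma_k(c-d/2)$. Hence (2) gives

$$c-d\le\sigma_kr[k]\le c.\tag{11}$$

Since $c>d$, we get $\|\tilde y\|_\infty\le|CB|c=\epsilon+|CB|\Delta$. Also $\hat{\tilde y}(\lambda)=CB\,\hat r(\lambda)/\lambda$, so by Lemma 1 it remains to show that $\hat r(\lambda)\ne0$.

(a) By (11), every term of $\sum_kr[k]\lambda^{-k}$ has nonnegative real part, and the first term $r[0]$ is positive.

(b) By (2), all $r[k]$ lie in $[c-d,c)$, so $|r[k]-r[k-1]|<d$. Taking differences, as in the usual proof of the Eneström–Kakeya theorem, we obtain

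$$\big|(1-\lambda^{-1})\hat r(\lambda)\big|=\Big|r[0]+\sum_{k\ge1}\big(r[k]-r[k-1]\big)\lambda^{-k}\Big|>r[0]-\frac d{|\lambda|-1}.$$

Now $r[0]=b[0]$ is a multiple of $d$ and is at least $c-d>0$. Thus $r[0]\ge\max\{d,c-d\}$, and either hypothesis in (b) makes the right-hand side nonnegative. ∎

The argument for (a) also determines when the problem of Section II-B has a solution.

**Corollary 1**: Under Assumption 1, suppose that some $H_k$ is positive. An $\epsilon$-stealthy and $\{H_k\}$-disruptive attack with values in $d\mathbb Z$ exists if and only if $\epsilon\ge|CB|d$.

*Proof:* Such an attack is not identically zero. If $b[k]$ is its first nonzero value, then $|\tilde y[k+1]|=|CB\,b[k]|\ge|CB|d$.

Conversely, set $b[0]=d$. For $k\ge1$, use (10) with $c=d$ and the signs of case (a). Then $r[0]=d$ and $0\le\sigma_kr[k]\le d$ for all $k$. Hence $\|\tilde y\|_\infty\le|CB|d$ and $\operatorname{Re}\hat r(\lambda)\ge d$, and Lemma 1 applies. ∎

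## V. Counterexample

The proof of [1, Theorem 2] observes that $r[k]\ge\Delta$ drives an unstable controllable system, and infers that the state diverges. However, positivity of $r$ does not prevent cancellation in $\sum_kr[k]\lambda^{-k}$. If $\lambda=-\mu$ and $r=(1,\mu,1,\mu,\dots)$, the terms cancel in pairs. A small perturbation of this pattern occurs in a plant satisfying all the hypotheses of [1].

**Proposition 1**: Let $d=1$, $T>0$, and $1<\mu<2$. There are a stable controllable plant (1) of order two and a number $\epsilon>1$ with the following properties. The discretization is controllable, has $CB=1$, and has the zero $-\mu$. For all sufficiently small $\Delta>0$, the attack (10) with $\sigma_k\equiv1$ is $b=(1,0,1,0,\dots)$, and it is not disruptive.

*Proof:* Choose $\alpha\in(0,1)$ so small that $\delta:=(1+\mu)\big((1-\alpha)^{-2}-1\big)$ satisfies $\mu+\delta<2$. Let

$$A=\begin{bmatrix}\alpha&1\\0&\alpha\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}\alpha+\mu&1\end{bmatrix}.$$

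This is the discretization of the stable plant with

$$A_c=\frac1T\begin{bmatrix}\ln\alpha&1/\alpha\\0&\ln\alpha\end{bmatrix},\qquad B_c=\Big(\int_0^Te^{A_c\tau}d\tau\Big)^{-1}B.$$

The integral is upper triangular with positive diagonal, so $B_c$ exists and has a nonzero second entry. Both $(A,B)$ and $(A_c,B_c)$ are therefore controllable. Moreover, $CB=1$ and

$$P(z)=\frac{z+\mu}{(z-\alpha)^2}=\frac{z^{-1}+\mu z^{-2}}{(1-\alpha z^{-1})^2}.$$

Thus $P$ is the sum of $z^{-1}+\mu z^{-2}$ and a system whose impulse response is nonnegative and sums to $\delta$.

Apply $b=(1,0,1,0,\dots)$ to (3). With $b[-1]:=0$, we have $b[k]+\mu b[k-1]\in\{1,\mu\}$, and hence

$$1\le\tilde y[k+1]\le\mu+\delta\qquad\text{for all }k\ge0.$$

Take $\mu+\delta<\epsilon<2$ and $0<\Delta<2-\epsilon$. Then $c-1<\tilde y[k+1]<c$. Along this trajectory, $b[k]$ minus the argument of $q$ in (10) equals $\tilde y[k+1]-c+1/2$, which lies in $(-1/2,1/2)$. By induction on $k$, the generator (10) produces exactly this sequence $b$.

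Since $b$ is bounded and $A_c$ is Hurwitz, $\tilde x(t)$ is bounded on $t\ge0$. The attack is thus not $\{H_k\}$-disruptive for $H_k=k$. ∎

For instance, $\mu=1.1$ and $\alpha=0.1$ give $\mu+\delta<1.6$, so we may take $\epsilon=1.6$ and $\Delta=0.01$. The table lists the first steps of the original generator and of the one in Theorem 2(a).

| Signs | Signal | $k=0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|---|
| $\sigma_k\equiv1$ | $b[k]$ | $1$ | $0$ | $1$ | $0$ | $1$ |
| | $\tilde y[k+1]$ | $1$ | $1.3$ | $1.25$ | $1.337$ | $1.2549$ |
| $\sigma_k=(-1)^k$ | $b[k]$ | $1$ | $-2$ | $3$ | $-5$ | $7$ |
| | $\tilde y[k+1]$ | $1$ | $-0.7$ | $0.65$ | $-1.563$ | $1.1809$ |

The simulation in [1] is unaffected. Its plant has a zero near $-3.21$ and is covered by Theorem 2(b).

## VI. Conclusion

For stable plants satisfying Assumption 1, a single value of the transformed output error is enough to certify that a stealthy attack is disruptive. This gives a short, self-contained proof of the first theorem of Kimura and Ishii. It also explains why their second theorem can fail and how to repair it. For the unmodified generator, we have not classified the cases outside Theorem 2.
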